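# THE LIMIT OF STRUCTURAL REPLACEMENT CERTIFICATION: CONVEX ENVELOPES, A BLOCKWISE TRANSPORT INEQUALITY, AND OPTIMAL CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture of products can be closer to an aggregate posterior than every product distribution, while no feasible sample can prove it. We determine how much of this improvement, in normalized Hamming Wasserstein distance, can be certified. For every posterior law and candidate, the answer is a quantity $\eta^\flat$ given by convex envelopes. If $\eta^\flat\ge\epsilon$, some valid certificate succeeds with a sample size linear in the dimension and the number of components. If $\eta^\flat\le-\epsilon$, every valid certificate needs a sample size exponential in the number of blocks. For binary blocks, a tensorization inequality for differences of Wasserstein distances gives a polynomial-time certificate with dimension-free sample size. It is valid for all laws and attains $\eta^\flat$ on all latent-class laws, without a separation assumption. We also find the limit when the candidate is chosen from the data, and show that separate upper and lower endpoints are strictly suboptimal. In one example, they need half of the blocks to carry signal, whereas the true threshold is $(2-\sqrt2)/4$.

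**Keywords:** structural replacement certification; relative fit; convex envelope; tensorization; instance optimality

## 1 INTRODUCTION

Discrete world models predict their latent state with a prior that factorizes over $G$ blocks (Hafner et al., 2021). The target of this prior is an average of product posteriors, and such an average is usually dependent. Anonymous (2026) asked for finite-sample evidence that a mixture of products is closer to the target than the whole product family. That paper gives the sufficient condition $U<L$, where $U$ bounds the candidate's error from above and $L$ bounds the family's error from below.

When this test fails, one does not know whether a better coupling, more data, or another method would succeed. We answer this question. There are three main results.

**The exact limit.** For each law and candidate, the largest certifiable improvement is $\eta^\flat$. Linearly many observations suffice to attain it. With $n$ observations, no certificate exceeds it by more than about $\sqrt{\log n/G}$ (Theorem 1).

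**Blockwise evaluation.** A difference of distances to two product distributions is bounded below by an average of single-block terms (Theorem 2). For binary latent-class laws, this turns $\eta^\flat$ into a linear program (Theorem 3). It also gives an explicit criterion for whether data can justify any mixture prior (Theorem 4).

**An optimal efficient certificate.** A procedure that needs no knowledge of the classes attains these limits with a sample size independent of $G$ (Theorem 5). It succeeds in regimes where every test of the form $U<L$ needs exponentially many observations (Corollary 2).

## 2 Related Work

### 2.1 Structural Replacement and Relative Fit

We adopt the objective and access model of Anonymous (2026). Its detection condition is sufficient only, and its Appendix D shows that the empirical distance can be badly biased. Proposition 1 extends that obstruction to every upper endpoint.

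For general integral probability metrics, two models can be compared up to a factor of 3 (Yatracos, 1985; Park et al., 2026). This factor is optimal in the worst case for total variation (Bousquet et al., 2019) and for binary test classes of infinite VC dimension (Aiyer et al., 2026). Estimating a Wasserstein distance suffers from the curse of dimensionality (Niles-Weed and Rigollet, 2022). These results concern the worst case. We identify the individual laws for which a comparison with factor 1 is feasible.

### 2.2 Origins of the Tools

Resampling from a large hidden sample is a known obstruction to distribution-free inference. Barber (2020) used it to obtain matching instance-wise bounds in binary regression, and that work is the closest in method. Duality between estimators and mixture lower bounds is developed by Polyanskiy and Wu (2019). Lemma A1 applies the inequality of Marton (1986) to a labeled coupling, as does the proof of Theorem 6 in Anonymous (2026).

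Tensorizing envelopes through auxiliary variables is familiar in information theory (Nair, 2013). Pooling an interval of quantiles appears in Bayesian persuasion (Dworczak and Martini, 2019). Our labeling rule adapts the neighborhood distance of Zhang et al. (2017).

## 3 Problem Definition and Certifiable Improvement

### 3.1 Laws and Certificates

The state space is $\prod_{g=1}^G[K_g]$, with $2\le K_g\le K$ and $D=\sum_gK_g$. Let $W$ be the first-order Wasserstein distance for the normalized Hamming metric. On the family $\mathcal F$ of product distributions, it equals
$$\kappa(Q,V)=\frac1G\sum_g\mathrm{TV}(q_g,v_g).$$
Throughout, $\tau(M)=\sqrt{\log M/(2G)}$.

An observation reveals a posterior $p=\bigotimes_gp_g$ in a fixed closed set $\mathcal O\subseteq\mathcal F$. The choice $\mathcal O=\mathcal F$ is *posterior access*. Taking $\mathcal O$ to be the point masses gives ordinary *sample access*.

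A *law* is a probability measure $\mu$ on $\mathcal O$, and its reference is $R_\mu=\mathbb E_\mu p$. We write $\mathbb W$ for the Wasserstein distance between laws with ground metric $\kappa$.

Fix products $V_1,\dots,V_C$. For a probability vector $a$, put $P_a=\sum_ha_hV_h$. The candidate is $P=P_\pi$, and its true improvement is
$$\eta(\mu)=\Delta(R_\mu)-W(R_\mu,P),\qquad \Delta(R)=\min_{Q\in\mathcal F}W(R,Q).$$

A *certificate* for a functional $F$ is a possibly randomized statistic $\Lambda$ of $n$ independent observations such that
$$\Pr_\nu\{\Lambda\le F(\nu)\}\ge1-\delta\quad\text{for every law }\nu.\tag{1}$$
Unless stated otherwise, $F=\eta$, and replacement is certified when $\Lambda>0$. The statistic $L-U$ is one example.

### 3.2 Splittings

A *splitting* of $\mu$ is a finite mixture representation $\mu=\sum_u\omega_u\nu_u$. Define
$$\boxed{\eta^\flat(\mu)=\inf_{\text{splittings}}\Big\{\min_{Q\in\mathcal F}\sum_u\omega_uW(R_{\nu_u},Q)-\min_{\sum_u\omega_ua_u=\pi}\sum_u\omega_uW(R_{\nu_u},P_{a_u})\Big\}.}\tag{2}$$

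The motivation is that the data could come from many hidden subpopulations, none of which is sampled twice. In high dimension, transport to the candidate gains little from cancellation between them. A valid certificate must allow for the least favorable such explanation.

## 4 The Limit of Certification

### 4.1 Matching Bounds

Put $e_n=\sqrt{\log n/G}+\sqrt{2\log(1/\delta)}/n$.

**Theorem 1 (Certifiable improvement).** Fix any alphabets, set $\mathcal O$, and candidate.

(a) For every certificate $\Lambda$ and every law $\mu$,
$$\Pr_\mu\{\Lambda>\eta^\flat(\mu)+e_n\}\le4\delta.$$

(b) Let $0<\epsilon<1$ and $n\ge2\epsilon^{-2}[(D+C)\log(3/\epsilon)+\log(1/\delta)]$. For every law $\mu_0$ there is a certificate $\Lambda$ such that, for every $\mu$,
$$\Pr_\mu\{\Lambda\ge\eta^\flat(\mu)-4\epsilon-4\mathbb W(\mu,\mu_0)\}\ge1-\delta.$$

The proof is in Appendix B. The pilot law $\mu_0$ plays the role of a frozen witness: a poor pilot reduces power but leaves validity intact. Part (a) applies even to certificates designed with full knowledge of $\mu$.

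**Corollary 1 (Linear or exponential).** Let $\delta<1/5$. Let $n^*(\mu)$ be the least $n$ for which some certificate has $\Pr_\mu\{\Lambda>0\}\ge1-\delta$.

- If $\eta^\flat(\mu)\ge\epsilon$, then $n^*(\mu)=O\big(\epsilon^{-2}[(D+C)\log(2/\epsilon)+\log(1/\delta)]\big)$.
- If $\eta^\flat(\mu)\le-\epsilon$ and $G\ge G_0(\epsilon,\delta)$, then $n^*(\mu)>e^{\epsilon^2G/4}$.

The proof of Theorem 1 uses only a compact state space of diameter at most 1, a covering bound for $\mathcal F$, and Marton's inequality for each $V_h$. It therefore extends to other models satisfying that inequality. For one comparator and $C=1$, part (b) needs only $O(\epsilon^{-2}\log(1/\delta))$ observations.

### 4.2 The Cost of Separate Endpoints

The direct component transport cost is
$$\mathcal T(\mu)=\inf\Big\{\mathbb E_\mu\sum_ha_h(p)\kappa(p,V_h):\ \mathbb E_\mu a(p)=\pi\Big\},$$
where each $a(p)$ is a probability vector.

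**Proposition 1 (Limit of upper endpoints).** For every law,
$$\Delta(R_\mu)-\mathcal T(\mu)\le\eta^\flat(\mu)\le\eta(\mu).$$
If $\Pr_\nu\{W(R_\nu,P)\le U\}\ge1-\delta$ for every $\nu$, then
$$\Pr_\mu\{U<\mathcal T(\mu)-\tau(C)-e_n\}\le4\delta.$$

See Appendix B.5. When $\log(nC)=o(G)$, direct transport is thus an asymptotically optimal upper endpoint. Prefix couplings, lifting, and stopping trees cannot improve it by a constant. Exceeding $\Delta-\mathcal T$ requires bounding the difference of the two distances directly.

## 5 Blockwise Evaluation

### 5.1 A Tensorization Inequality for Differences

Let $m$ be a distribution of single-block probability vectors. Define
$$\phi(m;q,v)=\inf\mathbb E\big[\mathrm{TV}(p^*,q)-\mathrm{TV}(p^*,v)\big],\tag{3}$$
where $p\sim m$ and the infimum is over all $p^*=\mathbb E[p\mid A]$, with $A$ any jointly distributed variable. We consider two settings:

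- **(B)** All blocks are binary, and the posteriors are arbitrary.
- **(S)** The alphabets are arbitrary, with sample access.

Under (B), block probabilities are identified with numbers in $[0,1]$, and $\bar m$ is the mean of $m$. Let $\nu_g$ denote the distribution of $p_g$ under $\nu$.

**Theorem 2 (Blockwise comparison).** Under (B) or (S), for every law $\nu$ and all products $Q,V$,
$$\boxed{W(R_\nu,Q)-W(R_\nu,V)\ge\frac1G\sum_g\phi(\nu_g;q_g,v_g).}\tag{4}$$
Under (B),
$$\phi(m;q,v)=\max_{0\le t\le1}\big\{t|\bar m-q|-\mathbb E_m|(1-t)q+tp-v|\big\},\tag{5}$$
and for each $(m,q)$ a single $A$ attains (3) for all $v$.

The proof is in Appendix C. Inequality (4) has no remainder and allows arbitrary dependence between blocks. It can fail for soft posteriors on four categories (Appendix C.4).

### 5.2 A Given Candidate

A *labeling* is a representation $\mu=\sum_{z=1}^Nr_z\mu_z$. Let $m_{zg}$ be the distribution of $p_g$ under $\mu_z$, and set
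$$\Psi=\max_{\Gamma\in\mathrm{Cpl}(r,\pi)}\frac1G\sum_g\min_q\sum_{z,h}\Gamma_{zh}\,\phi(m_{zg};q,v_{hg}),\tag{6}$$
where $\mathrm{Cpl}$ denotes the set of couplings. We call $\mu$ a *latent-class law* if $p_1,\dots,p_G$ are independent under each $\mu_z$. The $m_{zg}$ are unrestricted.

**Theorem 3 (Evaluation of the limit).** Under (B) or (S), every labeling of every law satisfies $\eta^\flat(\mu)\ge\Psi-\tau(N)$. Under (B), every latent-class law satisfies
$$\Psi-\tau(N)\le\eta^\flat(\mu)\le\Psi+3\tau(C).$$

The proof is in Appendix D.1.

### 5.3 A Freely Chosen Candidate

Let $\eta_C(\mu)$ be the largest improvement over all candidates with at most $C$ components. Any procedure that selects such a candidate from the data and certifies its improvement gives a certificate for $\eta_C$. Define
$$\chi(m;q)=\max_v\phi(m;q,v),\qquad \Xi=\frac1G\sum_g\min_q\sum_zr_z\,\chi(m_{zg};q).$$

**Theorem 4 (Limit for the mixture family).** Assume (B) or (S).

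(a) Every labeling with $N\le C$ satisfies $\eta_C(\mu)\ge\Xi-\tau(N)$.

(b) For an absolute constant $c$, every latent-class law and every certificate for $\eta_C$ satisfy
$$\Pr_\mu\Big\{\Lambda>\Xi+c\sqrt{\log(nCD/\delta)/G}\Big\}\le4\delta.$$

(c) Under (B), put $d_{zg}=\min_w\mathbb E_{m_{zg}}|p-w|$. Then
$$\Xi=\frac1G\sum_g\min_q\sum_zr_z\big[\,|\bar m_{zg}-q|-d_{zg}\big]_+.\tag{7}$$

The proof is in Appendix D.2. A binary block therefore supports replacement exactly when the class intervals $[\bar m_{zg}-d_{zg},\bar m_{zg}+d_{zg}]$ have no common point. Their widths measure posterior variability and do not shrink with the sample size.

## 6 Independent Scoring and an Optimal Certificate

Use the kernel $k(p,p')=G^{-1}\sum_g\min(p_g,p'_g)$ under (B), or $k(p,p')=G^{-1}\sum_g\mathbf 1\{p_g=p'_g\}$ under (S). Draw fitting observations $p^1,\dots,p^\ell$ and freeze the rule
$$J(p)=\arg\min_{j\le\ell}\ \max_{i\ne j}|k(p,p^i)-k(p^j,p^i)|,$$
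breaking ties by index. Label $n$ independent scoring observations by $J$. Compute $\widehat\Psi$ and $\widehat\Xi$ from this labeled empirical law, and report
$$\Lambda=\widehat\Psi-\tau(\ell)-\rho_n,\qquad \Lambda'=\widehat\Xi-\tau(\ell)-\rho_n,\qquad \rho_n=2\sqrt{\frac{K\ell}{n}}+3\sqrt{\frac{\log(2/\delta)}{n}}.$$

**Theorem 5 (Adaptive attainment).** Assume (B) or (S), and let $N\ge1$ and $\epsilon,\delta\in(0,1/2)$. For an absolute constant $c$, one can choose
$$\ell\le cN\epsilon^{-1}\log(N/\delta),\qquad n\le cKN\epsilon^{-3}\log(N/\delta)$$
so that the following hold.

(a) $\Lambda$ is a certificate for $\eta$, and $\Lambda'$ is a certificate for $\eta_{C'}$ whenever $C'\ge\ell$.

(b) Suppose $\mu$ is a latent-class law with at most $N$ classes, and $G\ge cK^2\epsilon^{-4}\log(NC/(\epsilon\delta))$. With probability at least $1-2\delta$, we have $\Lambda\ge\Psi-\epsilon$ and $\Lambda'\ge\Xi-\epsilon$, where $\Psi,\Xi$ refer to the true classes. Under (B), also $\Lambda\ge\eta^\flat(\mu)-\epsilon$.

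(c) Under (B), both statistics can be computed from below, within $1/n$, in time polynomial in $n,G,C$.

The proof is in Appendix E. The latent-class assumption is needed only for optimality.

## 7 Sharp Thresholds

Let a fraction $\theta$ of the binary blocks copy one fair bit, and let the others be independent fair bits. Assume sample access. The reference is a mixture of two products, and we take the perfect candidate $P=R_\mu$.

**Corollary 2.** Put $\theta_*=(2-\sqrt2)/4\approx0.146$. Up to errors $O(G^{-1/2})$,
$$\eta=\frac\theta2,\qquad \eta^\flat=(2-\sqrt2)(\theta-\theta_*),\qquad \Delta-\mathcal T=\theta-\frac12.$$
Every other candidate with $C$ components has $\eta^\flat\le(2-\sqrt2)(\theta-\theta_*)+3\tau(C)$.

See Appendix F. Table 1 lists the consequences.

Table 1. Observations needed to certify the perfect candidate as $G\to\infty$, for fixed $\theta$ and small fixed $\delta$.

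| Signal fraction | Best test of the form $U<L$ | Best certificate |
|---|---|---|
| $0<\theta<\theta_*$ | $e^{\Omega(G)}$ | $e^{\Omega(G)}$ |
| $\theta_*<\theta<1/2$ | $e^{\Omega(G)}$ | $O(1)$ |
| $\theta>1/2$ | $O(1)$ | $O(1)$ |

Certifiability also depends on the encoder when the reference is fixed. Let $p_g=\frac12+\alpha Z+\sigma\varepsilon_g$, where $Z,\varepsilon_1,\dots,\varepsilon_G$ are independent fair signs, $\alpha,\sigma\ge0$, and $\alpha+\sigma\le1/2$. The reference does not depend on $\sigma$, and $\eta_2\ge\alpha-\tau(2)$ by (A1) below. Yet (7) gives $\Xi=[\alpha-\sigma]_+$. Once $\sigma\ge\alpha$, no constant improvement is certifiable with subexponentially many observations and components.

## 8 Discussion

The optimality statements concern large $G$. At $G=32$ their remainders are substantial, and refined couplings may still help.

For soft posteriors on more than two categories, Theorem 1 identifies the limit, but we have no efficient formula for it. The general certificate in Theorem 1(b) needs a good pilot, and we do not claim that its linear dependence on $D$ is necessary. No trained models were evaluated.

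## 9 Conclusion

The certifiable part of a structural improvement is the part that survives every splitting of the posterior law. This quantity separates linear from exponential sample sizes. For binary latent-class laws it is computed by a linear program and attained with a dimension-free sample.

## REFERENCES

Aiyer S, Mansour Y, Moran S, Shao H. A Theoretical Framework for Statistical Evaluability of Generative Models. arXiv:2604.05324, 2026.

Anonymous. Structural Replacement Certification for High-Dimensional Discrete Posteriors. Submitted to ICLR 2027, 2026.

Barber R F. Is Distribution-Free Inference Possible for Binary Regression? Electronic Journal of Statistics, 14, 2020.

Bousquet O, Kane D, Moran S. The Optimal Approximation Factor in Density Estimation. COLT, 2019.

Dworczak P, Martini G. The Simple Economics of Optimal Persuasion. Journal of Political Economy, 127, 2019.

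Fan K. Minimax Theorems. Proceedings of the National Academy of Sciences, 39, 1953.

Hafner D, Lillicrap T, Norouzi M, Ba J. Mastering Atari with Discrete World Models. ICLR, 2021.

Marton K. A Simple Proof of the Blowing-Up Lemma. IEEE Transactions on Information Theory, 32, 1986.

Nair C. Upper Concave Envelopes and Auxiliary Random Variables. International Journal of Advances in Engineering Sciences and Applied Mathematics, 5, 2013.

Niles-Weed J, Rigollet P. Estimation of Wasserstein Distances in the Spiked Transport Model. Bernoulli, 28, 2022.

Park B, Balakrishnan S, Wasserman L. Robust Universal Inference for Misspecified Models. Biometrika, 113, 2026.

Polyanskiy Y, Wu Y. Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens. arXiv:1902.05616, 2019.

Yatracos Y G. Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy. Annals of Statistics, 13, 1985.

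Zhang Y, Levina E, Zhu J. Estimating Network Edge Probabilities by Neighbourhood Smoothing. Biometrika, 104, 2017.

## A Probability Tools

We use joint convexity of $W$, Kantorovich duality, and the inequalities of Hoeffding, McDiarmid, and Pinsker. We also use the following standard facts.

- **Marton (1986).** If $V$ is a product, then $W(S,V)\le\sqrt{\mathrm{KL}(S\|V)/(2G)}$ for every $S$.
- **Maximal inequality.** If each of $T_1,\dots,T_C$ is an average of $G$ independent variables in $[-1,1]$, then $\mathbb E\max_h(T_h-\mathbb ET_h)\le2\tau(C)$.
- **Minimax (Fan, 1953).** Let $X$ be compact and convex and $Y$ convex. If $f$ is concave and continuous in $x$ and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.

**Lemma A1.** Let $R=\sum_{j=1}^M\omega_jR_j$, and let $P_\pi$ be any finite mixture of products. There are probability vectors $a_j$ with $\sum_j\omega_ja_j=\pi$ and
$$\sum_j\omega_jW(R_j,P_{a_j})\le W(R,P_\pi)+\tau(M).$$

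*Proof.* Take an optimal coupling $(X,Y)$ of $R$ and $P_\pi$. Attach labels $J$ to $X$ and $H$ to $Y$ by Bayes' rule, so that $X\mid J\sim R_J$ and $Y\mid H\sim V_H$. Let $a_{jh}=\Pr(H=h\mid J=j)$, and let $V_{jh}$ be the distribution of $Y$ given both labels. With $d$ the normalized Hamming metric,
$$W(R_j,P_{a_j})\le\mathbb E[d(X,Y)\mid J=j]+\sum_ha_{jh}W(V_{jh},V_h).$$
Average over $j$. By Marton's and Jensen's inequalities, the last term averages to at most $\sqrt{I(Y;J\mid H)/(2G)}\le\tau(M)$. ∎

For a product $Q$, two special cases are
$$W(R,Q)\ge\sum_j\omega_jW(R_j,Q)-\tau(M),\tag{A1}$$
$$W(Q,P_a)\ge\sum_ha_h\kappa(Q,V_h)-\tau(C).\tag{A2}$$

**Lemma A2.** Let $\Lambda$ be a certificate for $F$. Let $\mu'$ be the average of $M\ge n^2$ independent copies of a random law with mean $\mu$. If $\Pr\{F(\mu')>x\}\le\delta$, then $\Pr_\mu\{\Lambda>x\}\le4\delta$.

*Proof.* Sample $n$ times from $\mu'$, each time choosing one of the $M$ copies uniformly. In this experiment, $\Pr\{\Lambda>x\}\le2\delta$ by (1). With probability at least $1-\binom n2/M\ge1/2$, the chosen indices are distinct. Conditional on that event, the observations have distribution $\mu^{\otimes n}$. ∎

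## B Proofs for Section 4

### B.1 Removing the Weight Constraint

For $\lambda\in\mathbb R^C$ and $Q\in\mathcal F$, put
$$w_\lambda(R)=\min_a\{W(R,P_a)+\lambda\cdot(\pi-a)\},\qquad \Phi_{Q,\lambda}(\nu)=W(R_\nu,Q)-w_\lambda(R_\nu).$$
Since $W(R_\nu,R_{\nu'})\le\mathbb W(\nu,\nu')$, each $\Phi_{Q,\lambda}$ is 2-Lipschitz. We claim that
$$\min_{\sum_u\omega_ua_u=\pi}\sum_u\omega_uW(R_u,P_{a_u})=\max_{\lambda\in[0,1]^C}\sum_u\omega_uw_\lambda(R_u).\tag{B1}$$

Take unconstrained vectors $a_u$ with average $\bar a$. Apply to each the kernel of a maximal coupling from $\bar a$ to $\pi$. This restores the constraint and raises the objective by at most
$$\mathrm{TV}(\bar a,\pi)=\max_{\lambda\in[0,1]^C}\lambda\cdot(\pi-\bar a).$$
The constraint can therefore be replaced by this penalty, and minimax gives (B1). Directly from the definition, the left side is also at least $\sum_u\omega_uw_\lambda(R_u)$ for every $\lambda\in\mathbb R^C$.

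Let $\Phi^\flat(\mu)=\inf\sum_u\omega_u\Phi(\nu_u)$, over splittings of $\mu$, be the convex envelope of $\Phi$. By (B1),
$$\eta=\min_{Q,\lambda}\Phi_{Q,\lambda},\qquad \eta^\flat=\inf_{Q,\lambda}\Phi^\flat_{Q,\lambda},\tag{B2}$$
whether $\lambda$ ranges over $[0,1]^C$ or $\mathbb R^C$.

### B.2 Bounded Scores

**Lemma B1.** Let $\Phi$ be 2-Lipschitz for $\mathbb W$. Then $\Phi^\flat$ is convex and 2-Lipschitz. For each $\mu$, there is a 2-Lipschitz function $s$ on $\mathcal O$ with
$$\mathbb E_\nu s\le\Phi(\nu)\ \text{ for all }\nu,\qquad \mathbb E_\mu s=\Phi^\flat(\mu).$$
In particular, $\Phi^\flat(\mu)\le\mathbb E\Phi(\boldsymbol\nu)$ for every random law $\boldsymbol\nu$ with mean $\mu$.

*Proof.* Convexity follows by combining splittings. Let $\Theta=(\omega_u,\nu_u)$ be any finitely supported distribution of laws, with mean $\bar\nu$. Apply to each $\nu_u$ the kernel of an optimal coupling from $\bar\nu$ to $\mu$. This produces a splitting of $\mu$ and moves the $\nu_u$ by at most $\mathbb W(\bar\nu,\mu)$ on average. Hence
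$$\Phi^\flat(\mu)=\inf_\Theta\Big\{\sum_u\omega_u\Phi(\nu_u)+2\mathbb W(\bar\nu,\mu)\Big\},$$
which is 2-Lipschitz in $\mu$.

Write $2\mathbb W(\bar\nu,\mu)=\max_f(\mathbb E_\mu f-\mathbb E_{\bar\nu}f)$, over the compact convex set of 2-Lipschitz functions $f:\mathcal O\to[0,2]$. The resulting objective is affine in $f$ and in $\Theta$. By minimax,
$$\Phi^\flat(\mu)=\max_f\Big\{\mathbb E_\mu f+\inf_\nu[\Phi(\nu)-\mathbb E_\nu f]\Big\}.$$
For a maximizer $f$, take $s=f+\inf_\nu[\Phi(\nu)-\mathbb E_\nu f]$. ∎

By (B2), $\eta^\flat$ is also 2-Lipschitz.

### B.3 Proof of Theorem 1(a)

Fix $\gamma>0$. Choose $\Phi=\Phi_{Q,\lambda}$ and a splitting with $\sum_u\omega_u\Phi(\nu_u)\le\eta^\flat(\mu)+\gamma$. Draw $M=n^2$ independent laws $\boldsymbol\nu_j$ from this splitting, and let $\mu'$ be their average.

Bound $W(R_{\mu'},Q)$ above by convexity. Bound $W(R_{\mu'},P)$ below by Lemma A1 and (B1). This gives
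$$\eta(\mu')\le\frac1M\sum_j\Phi(\boldsymbol\nu_j)+\tau(M).$$
The values of $\Phi$ lie in an interval of length 2. By Hoeffding's inequality, the right side is at most $\eta^\flat(\mu)+\gamma+e_n$ with probability at least $1-\delta$. Apply Lemma A2 and let $\gamma\downarrow0$. ∎

### B.4 Proofs of Theorem 1(b) and Corollary 1

Take an $\epsilon$-net of each block simplex in total variation, and round each $\lambda_h\in[0,1]$ down to a multiple of $\epsilon$. This gives a set $\mathcal N$ of at most $(3/\epsilon)^{D+C}$ pairs $(Q,\lambda)$. Every $\Phi_{Q,\lambda}$ with $\lambda\in[0,1]^C$ is uniformly within $2\epsilon$ of one indexed by $\mathcal N$.

Let $s_{Q,\lambda}$ be the score from Lemma B1 at $\mu_0$. For observations $p^1,\dots,p^n$, set
$$\Lambda=\min_{(Q,\lambda)\in\mathcal N}\frac1n\sum_is_{Q,\lambda}(p^i)-3\epsilon.$$
Each score has range at most 2. By the choice of $n$, a one-sided deviation of its average by more than $\epsilon$ has probability at most $\delta/|\mathcal N|$.

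For any law $\nu$, (B2) gives a score with $\mathbb E_\nu s\le\eta(\nu)+2\epsilon$. This proves validity. Under $\mu$, every score satisfies
$$\mathbb E_\mu s\ge\eta^\flat(\mu_0)-2\mathbb W(\mu,\mu_0)\ge\eta^\flat(\mu)-4\mathbb W(\mu,\mu_0).$$
A union bound proves (b).

For the first part of Corollary 1, use $\mu_0=\mu$ and accuracy $\epsilon/5$. For the second, use (a) with $n=\lfloor e^{\epsilon^2G/4}\rfloor$, so that $e_n\le\epsilon$ for large $G$. Smaller samples are covered because a certificate may ignore observations. ∎

### B.5 Proof of Proposition 1

The trivial splitting gives $\eta^\flat\le\eta$. For any splitting, the first minimum in (2) is at least $\Delta(R_\mu)$ by convexity. The second is at most $\mathcal T(\mu)$: given an assignment $a(p)$, take $a_u=\mathbb E_{\nu_u}a(p)$ and use joint convexity.

By Kantorovich duality, $\mathcal T(\mu)=\mathbb E_\mu f$ for some function
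$$f(p)=\lambda\cdot\pi+\min_h[\kappa(p,V_h)-\lambda_h].$$
Its range is at most 1. Let $\mu'$ be the empirical law of $M=n^2$ draws $p^j\sim\mu$. Lemma A1 and (A2) give
$$W(R_{\mu'},P)\ge\frac1M\sum_jf(p^j)-\tau(C)-\tau(M).$$
Apply Hoeffding's inequality, and then Lemma A2 with $\Lambda=-U$ and $F(\nu)=-W(R_\nu,P)$. ∎

## C Proof of Theorem 2

Lemma B1 for one block shows that $\phi$ is the convex envelope of $m\mapsto\mathrm{TV}(\bar m,q)-\mathrm{TV}(\bar m,v)$. It is therefore convex and 2-Lipschitz in $m$ for the single-block distance $\mathbb W$. By (3), it is concave in $v$ and 1-Lipschitz in each of $q,v$.

### C.1 Sample Access

Let $H_g$ be the product with factors $v_1,\dots,v_g,q_{g+1},\dots,q_G$. Take an optimal coupling $(X,Y)$ of $R=R_\nu$ and $H_{g-1}$. Put $A=(Y_i)_{i\ne g}$, and let $p^*$ be the distribution of $X_g$ given $A$. Since $Y_g\mid A\sim q_g$,
$$\Pr(X_g\ne Y_g)\ge\mathbb E\,\mathrm{TV}(p^*,q_g).$$

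Now redraw $Y_g$, given $(X_g,A)$, from a maximal coupling of $p^*$ and $v_g$. The new vector has distribution $H_g$, and the other blocks keep their costs. Thus
$$W(R,H_{g-1})-W(R,H_g)\ge\frac1G\mathbb E[\mathrm{TV}(p^*,q_g)-\mathrm{TV}(p^*,v_g)].$$
Under (S), $p_g=\delta_{X_g}$, so $p^*=\mathbb E[p_g\mid A]$ is admissible in (3). Summing over $g$ proves (4).

### C.2 Binary Blocks: Partial Recoupling

Denote the right side of (5) by $\phi_0$. We first prove (4) with $\phi_0$ in place of $\phi$.

Let $(X,Y)$ be an optimal coupling of $R_\nu$ and $Q$. Fix $t_g,w_g\in[0,1]$. For a set $S\subseteq[G]$, draw $p\sim\nu$ and $X\sim p$, and construct $Y'$ using independent randomness as follows.

- Draw $Y'_{S^c}$ from the conditional distribution of $Y_{S^c}$ given $X_{S^c}$ alone.
- For $g\in S$, draw $Y'_g$ given $(p_g,X_g)$ from a maximal coupling of $p_g$ and $w_g$.

Given $p$, the pairs $(X_g,Y'_g)$ for $g\in S$ are independent of one another and of $(X_{S^c},Y'_{S^c})$. The conditional distribution of $Y'_S$ is $\bigotimes_{g\in S}w_g$, whatever $p$ is. Therefore
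$$Y'\sim\bigotimes_{g\in S}w_g\otimes\bigotimes_{g\notin S}q_g.$$

Now include each $g$ in $S$ independently with probability $t_g$. Then $Y'$ has the product distribution with parameters $v'_g=(1-t_g)q_g+t_gw_g$, and
$$\Pr(X_g\ne Y'_g)=(1-t_g)\Pr(X_g\ne Y_g)+t_g\mathbb E|p_g-w_g|.$$
Use the triangle inequality and $\Pr(X_g\ne Y_g)\ge|\mathbb Ep_g-q_g|$ to obtain
$$W(R_\nu,Q)-W(R_\nu,V)\ge\frac1G\sum_g\Big[t_g|\mathbb Ep_g-q_g|-t_g\mathbb E|p_g-w_g|-|v'_g-v_g|\Big].$$

For $t_g>0$, choose $w_g$ as the point of $[0,1]$ nearest to $q_g+(v_g-q_g)/t_g$. Since $p_g\in[0,1]$,
$$t_g|p_g-w_g|+|v'_g-v_g|=|(1-t_g)q_g+t_gp_g-v_g|.$$
This identity also holds for $t_g=0$. Maximizing over each $t_g$ proves the claim.

### C.3 Binary Blocks: The Extremal Pooling

For any admissible $p^*$ and any $t\in[0,1]$,
$$|p^*-v|\le(1-t)|p^*-q|+|(1-t)q+tp^*-v|.$$
Jensen's inequality, used twice, gives
$$\mathbb E|p^*-q|-\mathbb E|p^*-v|\ge t|\bar m-q|-\mathbb E|(1-t)q+tp-v|.\tag{C1}$$
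Hence $\phi\ge\phi_0$. It remains to find one $p^*$ such that, for each $v$, some $t$ gives equality in (C1).

By symmetry, assume $\bar m\ge q$. If $p\ge q$ almost surely, take $p^*=p$ and $t=1$.

Otherwise write $p=F^{-1}(\xi)$, where $F^{-1}$ is the quantile function and $\xi$ is uniform. By continuity, there is $\xi_0\in(0,1]$ with $\mathbb E[p\mid\xi\le\xi_0]=q$. Put $w=F^{-1}(\xi_0)>q$ and $A=\max(\xi,\xi_0)$. Then $p^*=q$ on $\{\xi\le\xi_0\}$, and $p^*=p\ge w$ elsewhere. In particular, $\mathbb E|p^*-q|=\bar m-q$. There are three cases.

- If $v\le q$, the left side of (C1) is $v-q$. Take $t=0$.
- If $v\ge w$, then $\mathbb E|p^*-v|=\mathbb E|p-v|$. Take $t=1$.
- If $v=(1-t)q+tw$ with $0<t<1$, then $\mathbb E|p^*-v|=(1-t)(\bar m-q)+t\,\mathbb E|p-w|$, because $p^*$ avoids $(q,w)$. This $t$ gives equality. ∎

### C.4 Failure for Soft Categorical Posteriors

Let $G=2$. On the first block, define
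$$p_s=\tfrac18(3+s,3-s,1+s,1-s),\qquad q_1=\tfrac18(3,3,2,0),\qquad v_1=\tfrac18(4,2,1,1).$$
The second block has categories $\{1,-1,*\}$, and $q_2=v_2$ is uniform. The posterior is $p_Z\otimes\delta_Z$ for a fair sign $Z$. Since $\mathrm{TV}(p_s,q_1)=\mathrm{TV}(p_s,v_1)$ for all $s\in[-1,1]$, the right side of (4) is zero.

With probability $2/3$, set $Y_2=Z$ and draw $Y_1\sim q_1$. Otherwise set $Y_2=*$ and draw $Y_1\sim\frac18(3+3Z,3-3Z,2,0)$. Then $Y\sim Q$. Coupling $X_1$ and $Y_1$ maximally given $Z$ shows that $2W(R,Q)\le\frac18+\frac13$.

A coupling with $V$ of at most this cost would have to couple both pairs of marginals maximally. Then $Y=(4,1)$ would force $X=(4,1)$. But $V(4,1)>0=R(4,1)$. Hence $W(R,Q)<W(R,V)$, and (4) fails.

## D Proofs of Theorems 3 and 4

Both upper bounds use one construction. Let $\mu$ be a latent-class law, and choose an auxiliary variable in (3) for each $m_{zg}$. Draw $Z\sim r$, and then draw the corresponding pairs $(p_g,A_g)$ independently over $g$. Let $\boldsymbol\nu$ be the conditional law of $p$ given $(Z,A_1,\dots,A_G)$. Conditional independence gives
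$$\mathbb E\boldsymbol\nu=\mu,\qquad R_{\boldsymbol\nu}=p^*:=\bigotimes_g\mathbb E[p_g\mid Z,A_g].\tag{D1}$$

### D.1 Proof of Theorem 3

*Lower bound.* Let $\Gamma$ attain (6), discard empty classes, and put $b_{zh}=\Gamma_{zh}/r_z$. Fix a splitting and a product $Q$. Draw $u\sim\omega$ and $p\sim\nu_u$, and then draw the label $z$ with probability $r_z(d\mu_z/d\mu)(p)$.

Let $r_{z|u}$ be the conditional label probability and $\nu_{uz}$ the law of $p$ given $(u,z)$. Then $\sum_u\omega_ur_{z|u}\nu_{uz}=r_z\mu_z$, and the vectors $a_{uh}=\sum_zr_{z|u}b_{zh}$ are feasible in (2). By (A1) and joint convexity,
$$W(R_{\nu_u},Q)-W(R_{\nu_u},P_{a_u})\ge\sum_{z,h}r_{z|u}b_{zh}\big[W(R_{\nu_{uz}},Q)-W(R_{\nu_{uz}},V_h)\big]-\tau(N).$$
Apply (4), average over $u$, and use convexity of $\phi$ in $m$. The average is at least
$$\frac1G\sum_g\sum_{z,h}\Gamma_{zh}\phi(m_{zg};q_g,v_{hg})-\tau(N)\ge\Psi-\tau(N).$$

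*Upper bound.* Allow each $q$ in (6) to be random. By finite-dimensional minimax and Carathéodory's theorem, there are finitely supported distributions $\sigma_g$ such that
$$c_{zh}=\frac1G\sum_g\mathbb E_{q\sim\sigma_g}\phi(m_{zg};q,v_{hg})$$
satisfies $\max_\Gamma\sum_{z,h}\Gamma_{zh}c_{zh}=\Psi$. Linear programming duality then gives $\lambda\in\mathbb R^C$ with
$$\Psi=\sum_zr_z\max_h(c_{zh}+\lambda_h)-\lambda\cdot\pi.$$

Draw $q_g\sim\sigma_g$ independently, and put $Q=\bigotimes_gq_g$. Given $Q$, use (D1) with the pooling variables of Appendix C.3. Put $T_h=\kappa(p^*,Q)-\kappa(p^*,V_h)$. By (A2),
$$\Phi_{Q,\lambda}(\boldsymbol\nu)\le\max_h(T_h+\lambda_h)-\lambda\cdot\pi+\tau(C).$$

Given $Z=z$, each $T_h$ is an average of $G$ independent variables in $[-1,1]$. Its mean is $c_{zh}$, because the same pooling is optimal for every $v$. The maximal inequality gives $\mathbb E\Phi_{Q,\lambda}(\boldsymbol\nu)\le\Psi+3\tau(C)$. For each fixed $Q$, (B2) and Lemma B1 show that the conditional expectation is at least $\eta^\flat(\mu)$. ∎

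### D.2 Proof of Theorem 4

(a) Let $Q$ attain $\Delta(R_\mu)$. Choose $v_{zg}$ attaining $\chi(m_{zg};q_g)$, and use the candidate $\sum_zr_zV_z$. By (A1) and joint convexity, its improvement is at least
$$\sum_zr_z[W(R_{\mu_z},Q)-W(R_{\mu_z},V_z)]-\tau(N).$$
By (4), this is at least $\Xi-\tau(N)$.

(b) Put $\epsilon=G^{-1/2}$, and let the factors of $Q$ attain the minima defining $\Xi$. The distributions of admissible $p^*$ in (3) form a convex set. The objective is linear in that distribution and concave in $v$. By minimax, each $(z,g)$ has an auxiliary variable whose objective is at most $\chi(m_{zg};q_g)+\epsilon$ for all $v$. Use these variables in (D1).

For $\mathbf V\in\mathcal F^C$, set
$$f_{\mathbf V}(p^*)=\max_h[\kappa(p^*,Q)-\kappa(p^*,V_h)].$$
The maximal inequality, applied given $Z$, yields $\mathbb Ef_{\mathbf V}\le\Xi+\epsilon+2\tau(C)$.

Let $\mu'$ average $M$ independent copies of $\boldsymbol\nu$, with references $p^{*j}$. Convexity, Lemma A1, and (A2) give
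$$\eta_C(\mu')\le\sup_{\mathbf V}\frac1M\sum_jf_{\mathbf V}(p^{*j})+\tau(M)+\tau(C).$$
Choose
$$M=\max\big\{n^2,\ \lceil2\epsilon^{-2}[CD\log(3/\epsilon)+\log(1/\delta)]\rceil\big\}.$$
Approximate every $V_h$ within $\epsilon$, which requires at most $(3/\epsilon)^{CD}$ tuples. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,
$$\eta_C(\mu')\le\Xi+3\epsilon+3\tau(C)+\tau(M).$$
Since $\log M=O(\log(nCD/\delta))$, Lemma A2 proves (b).

(c) In (5), maximize first over $v$. The optimum is $(1-t)q+tw$, where $w$ is a median of $m_{zg}$, and its value is $t(|\bar m_{zg}-q|-d_{zg})$. Maximizing over $t$ gives (7). ∎

## E Proof of Theorem 5

### E.1 Stability and Validity

Consider two labeled laws with data $(r_z,m_{zg})$ and $(r'_j,m'_{jg})$. For any coupling $\gamma$ of $r$ and $r'$,
$$\max\{|\Psi-\Psi'|,|\Xi-\Xi'|\}\le\frac2G\sum_{z,j}\gamma_{zj}\sum_g\mathbb W(m_{zg},m'_{jg}).\tag{E1}$$
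For $\Psi$, transfer a plan $\Gamma$ to $\Gamma'_{jh}=\sum_z\gamma_{zj}\Gamma_{zh}/r_z$ and use the Lipschitz bound on $\phi$. For $\Xi$, use the same bound on $\chi$.

Condition on the fitting observations. Let $(r'_j,m'_{jg})$ describe the population labeling by $J$, with values $\Psi_J,\Xi_J$. A maximal coupling in (E1) bounds both scoring errors by
$$2\,\mathrm{TV}(\widehat r,r')+2B,\qquad B=\sum_j\widehat r_j\,\frac1G\sum_g\mathbb W(\widehat m_{jg},m'_{jg}).$$

The binomial variance bound gives $\mathbb E\,\mathrm{TV}(\widehat r,r')\le\frac12\sqrt{\ell/n}$. Given $n_j>0$ observations with label $j$, it also gives $\mathbb E\,\mathbb W(\widehat m_{jg},m'_{jg})\le\frac12\sqrt{K/n_j}$. For this, integrate the error of the distribution function under (B), or sum the frequency errors under (S). Thus $\mathbb E[B\mid\text{labels}]\le\frac12\sqrt{K\ell/n}$.

The statistic $\mathrm{TV}(\widehat r,r')$ has bounded differences $1/n$, and so does $B$ given the labels. McDiarmid's inequality shows that, with probability at least $1-\delta$,
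$$|\widehat\Psi-\Psi_J|\le\rho_n,\qquad|\widehat\Xi-\Xi_J|\le\rho_n.\tag{E2}$$
Theorems 3 and 4(a), together with $\eta^\flat\le\eta$, now prove (a).

### E.2 Accuracy of the Learned Labels

We prove (b) with error $O(\epsilon)$ and then rescale $\epsilon$.

Write $k(p,p')=\langle\zeta(p),\zeta(p')\rangle$, with the inner product averaged over blocks. The block feature is $\mathbf 1\{p_g>\cdot\}\in L^2[0,1]$ under (B), and $p_g$ itself under (S). Let $\bar\zeta_z$ be the mean feature of class $z$. By Cauchy–Schwarz,
$$d(z,z'):=\frac1G\sum_g\mathbb W(m_{zg},m_{z'g})\le\sqrt K\,\|\bar\zeta_z-\bar\zeta_{z'}\|.$$

Take $\ell=2\lceil(N/\epsilon)\log(6N/\delta)\rceil$ and $\beta=\epsilon^2/(12K)$. Call a class *heavy* if $r_z\ge\epsilon/N$. Call two independent observations from classes $z,z'$ *accurate* if their kernel value is within $\beta$ of $\langle\bar\zeta_z,\bar\zeta_{z'}\rangle$. By independence across blocks and the assumption on $G$, a pair is inaccurate with probability at most
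$$2e^{-2G\beta^2}\le\epsilon\delta/(3\ell^2).$$

Each of the following fails with probability at most $\delta/3$, by a union bound for the first two and Markov's inequality for the third.

1. Both halves of the fitting sample contain every heavy class.
2. All pairs of distinct fitting observations are accurate.
3. Given the fitting sample and its classes, a fresh observation is accurate with all of them with probability at least $1-\epsilon$.

Fix a fitting sample with these properties. Call a fresh observation *good* if its class is heavy and it is accurate with every fitting observation. This has probability at least $1-2\epsilon$. For a good observation, the minimum defining $J$ is at most $2\beta$, as a fitting observation from its own class shows.

Suppose good observations from classes $z,z'$ both receive label $j$. Write $z_i$ for the class of $p^i$. For all $i\ne j$,
$$|\langle\bar\zeta_z-\bar\zeta_{z'},\bar\zeta_{z_i}\rangle|\le6\beta.$$
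Both $z$ and $z'$ occur among these indices. Hence $\|\bar\zeta_z-\bar\zeta_{z'}\|^2\le12\beta$ and $d(z,z')\le\epsilon$.

Let $Z$ be the class of a fresh observation. Let $\widetilde Z$ be the class of a conditionally independent copy given $J$. It follows that $\mathbb E\,d(Z,\widetilde Z)\le5\epsilon$.

Conditional independence of the blocks gives $\sum_gI(p_g;J\mid Z)\le\log\ell$. By Pinsker's and Jensen's inequalities,
$$\frac1G\sum_g\mathbb E\,\mathbb W\big(\mathcal L(p_g\mid Z,J),m_{Zg}\big)\le\tau(\ell).$$
Each $m'_{jg}$ is a mixture of the distributions $\mathcal L(p_g\mid Z=z,J=j)$. Convexity and the triangle inequality therefore give
$$\frac1G\sum_g\mathbb E\,\mathbb W(m_{Zg},m'_{Jg})\le5\epsilon+\tau(\ell).$$

Apply (E1) with the joint distribution of $(Z,J)$, and then (E2). With probability at least $1-2\delta$,
$$\Lambda\ge\Psi-10\epsilon-3\tau(\ell)-2\rho_n,$$
and the same holds for $\Lambda'$ and $\Xi$. The stated sizes permit $\tau(\ell),\tau(C),\rho_n\le\epsilon$. Theorem 3 completes (b).

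### E.3 Computation

Restrict $q$ to $\{0,1/n,\dots,1\}$. This raises each value by at most $1/n$, which we subtract. For an empirical $m$, the objective in (5) is piecewise linear with at most $n$ breakpoints, so it can be maximized exactly. Then (6) is a linear program with $\ell C+G$ variables and $O(Gn+\ell C)$ constraints. Formula (7) is evaluated directly. ∎

## F Proof of Corollary 2

The two components are at distance $\theta$. Convexity, (A1), and the triangle inequality give $\theta/2-\tau(2)\le\Delta\le\theta/2$. Every observed point mass costs $1/2$ on each noise block, so $\mathcal T=(1-\theta)/2$.

Label the observations by the common bit $z\in\{0,1\}$. On a signal block, $\phi(\delta_z;q,v)=|z-q|-|z-v|$. For any candidate, this block contributes at most $1/2$ to the sum in (6). The perfect candidate with the diagonal plan attains $1/2$.

On a noise block, $m$ is uniform on $\{0,1\}$. For $q\le1/2$ and $v=1/2$, the maximum in (5) occurs at $t=(1/2-q)/(1-q)$, and
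$$\phi(m;q,\tfrac12)=-\frac{q(1/2-q)}{1-q}.$$
Its minimum is $\sqrt2-\frac32$, attained at $q_0=1-1/\sqrt2$. The case $q\ge1/2$ is symmetric.

The function $v\mapsto\frac12[\phi(m;q_0,v)+\phi(m;1-q_0,v)]$ is concave and symmetric about $1/2$. Hence no candidate obtains more than $\sqrt2-\frac32$ on a noise block. Therefore
$$\Psi\le\frac\theta2-(1-\theta)\Big(\frac32-\sqrt2\Big)=(2-\sqrt2)(\theta-\theta_*),$$
with equality for the perfect candidate. Theorem 3 completes the proof. ∎
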